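\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\scp}[1]{\langle #1\rangle}
\newcommand{\st}{\;|\;}
\newcommand{\tri}{\triangle}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rbd}{rbd}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ind}{Ind}
\DeclareMathOperator{\cl}{cl}

\title{The Dimension Defect in Geometric Duality\\ for Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

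\begin{document}
\maketitle

\begin{abstract}
Under geometric duality, the dimensions of corresponding faces of a multiple objective linear program add up to a constant $n$. For convex problems the sum may fall short of $n$. We show that this defect can be small at all faces only if there are long chains of faces. For semialgebraic and, more generally, o-minimal problems there is a chain of exposed faces, of length $\ell$ say, with a member of defect at least $(n-\ell)/2$. The factor $1/2$ is best possible. If no three exposed faces are nested, the sharp bound is $2(n-1)/3$, and the nonpolyhedral cones attaining it are exactly the four cones of positive semidefinite Hermitian $3\times3$ matrices.
\end{abstract}

\section{Introduction}

The geometric duality of Heyde and L\"ohne \cite{HL} pairs the weakly minimal faces of the extended image of a multiple objective linear program with the maximal faces of a dual image. If there are $n+1$ objectives, the dimensions of corresponding faces $F$ and $F^*$ add up to $n$. Heyde \cite{Heyde} carried the pairing over to the exposed faces of convex problems. He observed that the dimension formula is lost and replaced it by a polarity between second-order indicatrices. We study the amount by which the formula fails, the \emph{defect}
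\[
\df F:=n-\dim F-\dim F^*\ge0 .
\]

Consider images that have interior points and contain no line. A polyhedral image has defect zero throughout, and it has chains of faces $F_0\subsetneq\dots\subsetneq F_\ell$ of length $\ell=n$. A smooth strictly convex image has defect $n$ throughout, and its chains have length zero. In general, a chain through $F$ has length at most $n-\df F$, since dimensions increase along the chain and decrease along its dual. Is there a converse? Must a convex set that nearly satisfies the dimension formula have chains of nearly full length?

We answer this affirmatively for \emph{tame} sets, i.e., sets definable in an o-minimal structure. These include all semialgebraic sets and all sets described by finitely many polynomials, exponentials and logarithms. We prove that there is always a chain of exposed faces whose length $\ell$ satisfies
\begin{equation}\label{eq:main}
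\df F\;\le\; n-\ell\;\le\;2\df F
\end{equation}
for one of its members $F$. At a point of $F$ the indicatrix is a cylinder over an ellipsoid of dimension $\df F$. Neither smoothness nor exposedness of all faces is assumed. The positive semidefinite cones show that the factor $2$ cannot be lowered. If no three exposed faces are nested, it improves to $3/2$, and we determine all cones for which this value is attained. We do not know whether tameness can be dropped, nor the best factor for a fixed maximal chain length $\ell\ge2$.

The dimensions of faces alone are subject to little restriction. They can be prescribed freely \cite{RSY,RT}, and Ma and Sun \cite{MS} recently showed that this can be done for a convex body and its polar independently. They also proved that if all faces of both bodies in $\R^{n+1}$ are exposed, then the two smallest positive dimensions of proper faces add up to at most $n$. Chains of faces govern Carath\'eodory numbers \cite{IL} and the existence of conic lifts \cite{Saunderson}. When all faces are exposed, the bound in \cite{IL} and a dimension count yield a defect of order $n/\ell$, with $\ell$ the maximal chain length, in place of our $(n-\ell)/2$. Plaumann, Sinn and Wesner \cite{PSW} relate the dimension of a general face of a semialgebraic set to that of the family in which it moves. Our classification is a convex counterpart of Zak's theorem on Severi varieties \cite{Zak}. The same four dimensions were obtained in \cite{LNT} from the different assumption that the faces form a projective plane.

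After the preliminaries in section \ref{sect:prelim}, section \ref{sect:stable} introduces stable pairs of a primal and a dual face and shows that either member of such a pair can be enlarged. In section \ref{sect:chains} we always take the smaller of the two enlargements, which gives \eqref{eq:main} for cones. Section \ref{sect:short} treats chains of length one by second-order arguments. Section \ref{sect:vectopt} transfers the results to epigraphs and vector optimization problems and gives the examples showing sharpness.

\section{Preliminaries}\label{sect:prelim}

\subsection{Geometric Duality}

We refer to \cite{Rockafellar} for convex analysis and write $\ri$ and $\rbd$ for relative interior and relative boundary. Let $f$ be a proper closed convex function on $\R^n$ and $K=\{0\}\times\R_+$. By \cite[Section 3]{Heyde}, the $K$-minimal exposed faces of $\epi f$ are the nonempty sets $\{(x,f(x))\st u\in\partial f(x)\}$ with $u\in\R^n$, and
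\[
\Psi^*(F)=\{(u,f^*(u))\st u\in\partial f(x)\text{ for all }(x,f(x))\in F\}
\]
is an inclusion reversing bijection onto the $K$-minimal exposed faces of $\epi f^*$. We put $\df F=n-\dim F-\dim\Psi^*(F)$. The \emph{indicatrix} is $\ind f(x|u)=\{\xi\st d^2f(x|u)(\xi)\le1\}$, where $d^2f(x|u)$ is the second subderivative \cite[Chapter 13]{RW}.

\subsection{Faces of Cones}

Throughout, $\Omega\subseteq\R^N$, $N\ge2$, is a closed pointed convex cone with interior points, and $\Omega^+=\{u\st \scp{x,u}\ge0\text{ for all }x\in\Omega\}$. Faces are nonempty, and those other than $\{0\}$ and $\Omega$ are \emph{nontrivial}. The conjugate of a face $A$ of $\Omega$ is $A^\tri=\Omega^+\cap A^\perp$, and likewise for faces of $\Omega^+$. A face is exposed if and only if $A^{\tri\tri}=A$. For an exposed face $H$ we put
\[
\df H=N-\dim H-\dim H^\tri .
\]
Let $\Omega_x$ be the face with $x\in\ri\Omega_x$, and let
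\begin{gather*}
E_a=\{x\in\Omega\st\dim\Omega_x\le a\},\qquad E_b^+=\{u\in\Omega^+\st\dim\Omega^+_u\le b\},\\
Y_{a,b}=\{(x,u)\in E_a\times E^+_b\st\scp{x,u}=0\}.
\end{gather*}

A \emph{Lorentz cone} is a cone linearly isomorphic to $\{(\mu,y)\st\mu\ge\|y\|\}$. Let $\KK$ be the reals, complex numbers, quaternions or octonions, and $m=\dim\KK$. We write $\mathcal H(\KK)$ for the cone of positive semidefinite Hermitian $3\times3$ matrices over $\KK$, i.e., the cone of squares of the Jordan algebra. The following facts are classical \cite{Baez,FK}. This cone has dimension $3m+3$. Its nontrivial faces are exposed and have dimension $1$ or $m+2$, and conjugation interchanges the two kinds. A compact group of automorphisms acts transitively on its extreme rays. The matrices $\zeta\zeta^*$ with $\zeta=(1,t_1,t_2)^T$ span a dense set of these rays.

\subsection{Tame Sets and Typical Points}

A set or function is \emph{tame} if it is definable in an o-minimal expansion of the real field \cite{vdD}. From now on $\Omega$ is tame. For a finite tuple $c$ of reals, \emph{definable over $c$} means definable by a first-order formula in $+,\cdot,<,\Omega$ and the entries of $c$. We omit $c$ if it is empty. There are countably many sets definable over $c$. Each is a finite union of $C^2$ manifolds definable over $c$, called cells. For nonempty definable $X$ one has $\dim(\cl X\setminus X)<\dim X$. The sets $E_a$, $E_b^+$ and $Y_{a,b}$ are definable.

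The \emph{rank} of a tuple $p$ over $c$ is
\[
\rk(p|c)=\min\{\dim X\st p\in X,\ X\text{ definable over }c\}.
\]
In the semialgebraic case it is a transcendence degree. It vanishes if $\{p\}$ is definable over $c$, and by \cite[Section 1]{Pillay}
\begin{equation}\label{eq:rank}
\rk(p|s,c)\le\rk(p|c),\qquad \rk(p,s|c)=\rk(p|s,c)+\rk(s|c).
\end{equation}
We regard a face as a tuple by identifying it with the orthogonal projection onto its span.

\begin{definition}
Let $X$ be definable over $c$. A point $p\in X$ is \emph{typical in $X$ over $c$} if every subset of $X$ that contains $p$ and is definable over $c$ is a neighborhood of $p$ in $X$.
\end{definition}

Thus every definable property of a typical point is shared by all nearby points of $X$. We write $\dim_pX$ for the local dimension of $X$ at $p$.

\begin{lemma}\label{lem:typ}
Let $X\ne\emptyset$ and $Z\subseteq X\times\R^j$ be definable, with fibers $Z_p$.

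(i) A point $p\in X$ is typical if and only if $\rk(p)=\dim_pX$. There is a point of rank $\dim X$ in $X$, and the typical points are dense.

(ii) If $p$ is typical in $X$, $s\in Z_p$ and $p_k\to p$ in $X$, then there are $s_k\in Z_{p_k}$, for large $k$, with $s_k\to s$.

(iii) If $p$ is typical in $X$ and $s$ is typical in $Z_p$ over $p$, then $(p,s)$ is typical in $Z$.

(iv) Let $(p,s)$ be typical in $Z$. Then $s$ is typical in $Z_p$ over $p$. If every neighborhood of $(p,s)$ in $Z$ projects onto a neighborhood of $p$ in $X$, then $p$ is typical in $X$.

The same statements hold over any tuple $c$.
\end{lemma}

\begin{proof}
All boxes below are open and have rational vertices.

(i) Clearly $\rk(p)\le\dim_pX$, with equality if $p$ is typical. Suppose that a definable set $X'\ni p$ is not a neighborhood of $p$ in $X$. Take a box $W\ni p$ with $\dim(X\cap W)=\dim_pX$ and put $D=(X\cap W)\setminus X'$. Then $p\in\cl D\setminus D$, so $\rk(p)<\dim_pX$. A nonempty definable set is not a countable union of definable sets of smaller dimension. Hence $X$ contains a point of rank $\dim X$. Applying this to $X\cap W$ gives a typical point in every box $W$ that meets $X$.

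(ii) For each box $W\ni s$, the condition $Z_{p'}\cap W\ne\emptyset$ holds at $p'=p$, hence near $p$.

(iii) Let $Z'\subseteq Z$ be definable and contain $(p,s)$. For some box $W\ni s$, the condition $Z_{p'}\cap W\subseteq Z'_{p'}$ holds at $p'=p$, hence near $p$.

(iv) A subset of $Z_p$ definable over $p$ is a fiber of a definable subset of $Z$, and the preimage in $Z$ of a definable subset of $X$ is definable.
\end{proof}

Since $\Omega_x$ is definable over $x$, we obtain from \eqref{eq:rank} that
\begin{equation}\label{eq:point}
\rk(x|c)\le\rk(A|c)+\dim A\qquad\text{for every face $A$ and }x\in\ri A,
\end{equation}
with equality if $x$ is typical in $\ri A$ over $(A,c)$.

\section{Stable Pairs of Faces}\label{sect:stable}

We start with a lemma that holds without tameness.

\begin{lemma}\label{lem:skel}
If $x\in E_a$, $x_k\in\Omega$ and $x_k\to x$, then there are $p_k\in\Omega_{x_k}\cap E_a$ with $p_k\to x$.
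\end{lemma}

\begin{proof}
We may assume that $a=\dim\Omega_x\ge1$. Choose a linear map $P:\R^N\to\R^a$ that is injective on $\lin\Omega_x$ and whose first component is positive on $\Omega\setminus\{0\}$. The compact convex sets $D_k=\{y\in\Omega_{x_k}\st Py=Px_k\}$ are uniformly bounded. Their extreme points lie in $E_a$, because $\lin\Omega_y$ meets $\ker P$ nontrivially if $\dim\Omega_y>a$. By Carath\'eodory's theorem, $D_k$ has an extreme point $p_k$ with $x_k-p_k/(N+1)\in\Omega$. Every accumulation point $p$ of $(p_k)$ satisfies $p\in\Omega$ and $x-p/(N+1)\in\Omega$, so $p\in\Omega_x$. Since $Pp=Px$, we get $p=x$.
\end{proof}

\begin{definition}
Let $A$ and $B$ be faces of $\Omega$ and $\Omega^+$, of dimensions $a$ and $b$. The pair $(A,B)$ is \emph{stable} if $\ri A\times\ri B$ contains a typical point $(x,u)$ of $Y_{a,b}$. We call $(x,u)$ a \emph{witness}.
\end{definition}

A typical point remains typical in every definable subset containing it. So every typical point $(x,u)$ of any $Y_{a,b}$ is a witness for $(\Omega_x,\Omega_u^+)$. In particular, there are stable pairs of rays arbitrarily close to any orthogonal pair of extreme rays.

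Next we show that faces which are not exposed play no role. For a single face, the corresponding approximation by exposed faces is due to Straszewicz and Asplund \cite{Asplund}.

\begin{lemma}\label{lem:exp}
Both members of a stable pair $(A,B)$ are exposed.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $A$. Let $(x,u)$ be a witness and assume that $\hat A:=A^{\tri\tri}\neq A$. Then $x\in\rbd\hat A$. So there are a vector $\eta$, nonnegative on $\hat A$, and a point $z\in\hat A$ with $\scp{x,\eta}=0<\scp{z,\eta}$.

Fix $w\in\ri A^\tri$, so that $\Omega\cap w^\perp=\hat A$. For $t>0$ let $x_t$ minimize
\[
\scp{y,w}+t\left(\scp{y,\eta}+\tfrac12\|y-x\|^2\right)
\]
over $y\in\Omega$. The minimum is at most $0$, the value at $x$. Hence $\|x_t-x\|\le2\|\eta\|$, and every accumulation point $y$ as $t\searrow0$ satisfies $\scp{y,w}=0$ and $\scp{y,\eta}+\frac12\|y-x\|^2\le0$. This forces $y=x$, so $x_t\to x$. The optimality condition says that $w+t(\eta+x_t-x)$ lies in $\Omega^+$ and is orthogonal to $x_t$.

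Now take $w_k\in\ri A^\tri$ with $w_k\to u$ and sufficiently small $t_k>0$. We obtain orthogonal pairs $(x_k,u_k)\to(x,u)$ in $\Omega\times\Omega^+$ with $u_k=w_k+t_k\eta_k$ and $\eta_k\to\eta$. Lemma \ref{lem:skel} gives $p_k\in\Omega_{x_k}$ and $v_k\in\Omega^+_{u_k}$ with $(p_k,v_k)\to(x,u)$ in $Y_{a,b}$. By Lemma \ref{lem:typ}(ii) there are $z_k\in(\Omega_{p_k})^{\tri\tri}$ with $z_k\to z$. As $u_k\in(\Omega_{p_k})^\tri$, we arrive at the contradiction
\[
0=\scp{z_k,u_k}\ge t_k\scp{z_k,\eta_k}>0\qquad\text{for large }k.\qedhere
\]
\end{proof}

The defect bounds the number of parameters on which a face can depend; compare \cite[Theorem 2.15]{PSW}.

\begin{lemma}\label{lem:def}
Every exposed face $H$ satisfies $\rk(H)\le\df H$. If $(H,H^\tri)$ is stable with witness $(x,u)$, then $\rk(H)=\df H$ and $\rk(x,u)=N$.
\end{lemma}

\begin{proof}
Let $y$ be typical in $\ri H$ over $H$, and let $M\subseteq\Omega$ be a definable cell containing $y$. Each element of $H^\tri$ attains its minimum over $M$ at $y$, so it is orthogonal to the tangent space there. Thus $\rk(H)+\dim H=\rk(y)\le\dim M\le N-\dim H^\tri$.

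Now let $(H,H^\tri)$ be stable, with dimensions $a$ and $b$. All $(p,v)\in Y_{a,b}$ near $(x,u)$ satisfy $\Omega_p=\Omega\cap v^\perp$ and $\Omega^+_v=\Omega^+\cap p^\perp$. Let $(x_k,u_k)\to(x,u)$ in $Y_{N,N}$, and take $p_k\in\Omega_{x_k}$ and $v_k\in\Omega^+_{u_k}$ from Lemma \ref{lem:skel}. For large $k$ we have $x_k\in\Omega\cap v_k^\perp=\Omega_{p_k}\subseteq E_a$, and likewise $u_k\in E_b^+$. So $Y_{a,b}$ is a neighborhood of $(x,u)$ in $Y_{N,N}$. By Moreau's decomposition, $(p,v)\mapsto p-v$ is a homeomorphism of $Y_{N,N}$ onto $\R^N$. Hence $N=\rk(x,u)\le\rk(H)+a+b$.
\end{proof}

The following proposition is the main step.

\begin{proposition}\label{prop:step}
Let $(A,B)$ be stable, with dimensions $a,b$ and witness $(x,u)$, and let $A\ne B^\tri$. Then there are faces $A\subsetneq A'\subseteq B^\tri$ and $B\subsetneq B'\subseteq A^\tri$, of dimensions $a'$ and $b'$, with the following properties.

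(i) $A=A'\cap(B')^\perp$ and $B=B'\cap(A')^\perp$.

(ii) $A'\cap E_a$ coincides with $\rbd A'$ near $x$, and $B'\cap E_b^+$ coincides with $\rbd B'$ near $u$.

(iii) $\rk(A|A',B)=\rk(A|A')=a'-a-1$ and $\rk(B|A,B')=\rk(B|B')=b'-b-1$.

(iv) $\rk(A',B'|A,B)=\rk(A'|A,B)+\rk(B'|A,B)$.

(v) The pairs $(A',B)$ and $(A,B')$ are stable.
\end{proposition}

\begin{proof}
(a) \emph{Choice of the dimensions.} For $(p,v)\in Y_{a,b}$ let
\begin{align*}
X_i(p,v)&=\{y\in E_i\st p\in\Omega_y,\ \scp{y,v}=0\},\\
X_j^+(p,v)&=\{w\in E_j^+\st v\in\Omega^+_w,\ \scp{p,w}=0\}.
\end{align*}
Call $(i,j)\in\{0,\dots,N\}^2$ feasible at $(p,v)$ if these two sets are not orthogonal. The pair $(N,N)$ is feasible at $(x,u)$, since otherwise $B^\tri\subseteq A^{\tri\tri}=A$. Let $(a',b')$ be feasible at $(x,u)$ with minimal sum. Choose $z\in X_{a'}(x,u)$ and $w\in X^+_{b'}(x,u)$ with $\scp{z,w}>0$. We claim:
\begin{equation}\label{eq:claim}
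\begin{gathered}
\text{if $(y_k,v_k)\to(x,u)$ in $Y_{a'-1,b}$, then there are $w_k\in\Omega^+$}\\
\text{with $w_k\to w$ and $\scp{y_k,w_k}=0$ for large $k$.}
\end{gathered}
\end{equation}
Indeed, take $p_k\in\Omega_{y_k}\cap E_a$ with $p_k\to x$. Then $(p_k,v_k)\in Y_{a,b}$ and $y_k\in X_{a'-1}(p_k,v_k)$. Lemma \ref{lem:typ}(ii) gives $w_k\in X^+_{b'}(p_k,v_k)$ with $w_k\to w$. The pair $(a'-1,b')$ is infeasible at the typical point $(x,u)$, hence at $(p_k,v_k)$ for large $k$. This proves \eqref{eq:claim}.

(b) \emph{Choice of the faces.} Let $W$ be a compact neighborhood of $w$ in $\Omega^+$ on which $\scp{z,\cdot}>0$. The set $D=\bigcup_{w'\in W}\Omega\cap(w')^\perp$ is a closed union of faces and does not contain $z$. By \eqref{eq:claim} there are open balls $U\ni x$ and $U^+\ni u$ such that
\begin{equation}\label{eq:D}
(y,v)\in Y_{a'-1,b}\cap(U\times U^+)\quad\Longrightarrow\quad y\in D.
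\end{equation}
Define $D^+\subseteq\Omega^+$ symmetrically, and shrink the balls so that the symmetric implication holds as well.

For small $\varepsilon>0$, the point $x+\varepsilon z$ of $X_{a'}(x,u)$ lies in the open set $U\setminus D$. So there is $x'\in U\setminus D$ that is typical in $X_{a'}(x,u)$ over $(x,u)$. Note that $\scp{x',w}>0$. Starting from $u+\varepsilon w$, we similarly find $u'\in U^+\setminus D^+$ with $\scp{x',u'}>0$ that is typical in $X^+_{b'}(x,u)$ over $(x,u,x')$.

Put $A'=\Omega_{x'}$ and $B'=\Omega^+_{u'}$. By minimality their dimensions are $a'$ and $b'$. They contain $A$ and $B$ strictly, because $\scp{x',u'}>0$. By Lemma \ref{lem:typ}(iii), $(x,u,x')$ is typical in
\[
Z=\{(p,v,y)\st(p,v)\in Y_{a,b},\ y\in X_{a'}(p,v)\}.
\]
We prove the assertions about $A'$. Those about $B'$ follow in the same way.

(c) \emph{Proof of (i).} Let $\eta$ be nonnegative on $A'$ with $\scp{x,\eta}=0$. We show that $\eta$ is a multiple of $w$ on $\lin A'$. If not, there is $h\in\lin A'$ with $\scp{h,\eta}<0<\scp{h,w}$. Since $x+h/k\notin A'$ and $x+x'/k\in A'$, there are $h_k\in[h,x']$ with $y_k=x+h_k/k\in\rbd A'$. Then \eqref{eq:claim}, with $v_k=u$, gives the contradiction $0=\scp{y_k,w_k}\ge\scp{h_k,w_k}/k>0$ for large $k$.

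Consequently, every face of $A'$ that contains $x$ and differs from $A'$ lies in $w^\perp$. Taking for $\eta$ a vector that exposes $A$, we also get $A=A'\cap w^\perp$. So no face lies strictly between $A$ and $A'$. Since $A\subseteq A'\cap(B')^\perp\subsetneq A'$, this yields (i).

(d) \emph{Proof of (ii) and (iii).} By (c) and typicality, no face lies strictly between $\Omega_p$ and $\Omega_y$ if $(p,v,y)\in Z$ is near $(x,u,x')$. Let $y_k\in\rbd A'$ tend to $x$, and take $p_k\in\Omega_{y_k}\cap E_a$ with $p_k\to x$. Then $(p_k,u,x')\in Z$ and $\Omega_{p_k}\subseteq\Omega_{y_k}\subsetneq A'$, so $y_k\in E_a$ for large $k$. As $\ri A'$ misses $E_a$, we obtain (ii).

By Lemma \ref{lem:typ}(iv), $x$ is typical in $A'\cap E_a$ over $(u,x')$. Hence
\[
a'-1=\rk(x|u,x')\le a+\rk(A|A',B)\le a+\rk(A|A')\le a'-1 .
\]
The last inequality is the equality case of \eqref{eq:point} combined with $A\subseteq\rbd A'$.

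(e) \emph{Proof of (iv).} The set $X^+_{b'}(x,u)$ is definable over $(A,B)$. Therefore
\[
\rk(u'|A,B)\le\dim_{u'}X^+_{b'}(x,u)=\rk(u'|x,u,x')\le\rk(u'|A,B,A').
\]
By \eqref{eq:rank} this means that $\rk(A'|A,B,u')=\rk(A'|A,B)$. Since $B'$ is definable over $u'$, also $\rk(A'|A,B,B')=\rk(A'|A,B)$, which is (iv).

(f) \emph{Proof of (v).} Let $(y_k,v_k)\to(x',u)$ in $Y_{a',b}$ and put $A_k=\Omega_{y_k}$. By Lemma \ref{lem:typ}(iv) it suffices to find, along a subsequence, points $p_k\in A_k\cap E_a$ with $p_k\to x$, for then $(p_k,v_k,y_k)\in Z$.

For large $k$, \eqref{eq:D} shows that $\dim A_k=a'$ and that $\rbd A_k$ misses $U\setminus D$. Pass to a subsequence along which $\lin A_k$ converges to a subspace $S$. It has dimension $a'$ and contains $x'$. Let $y\in S$ satisfy $[x',y]\subseteq U\setminus D$, and let $\tilde y_k$ be the projection of $y$ onto $\lin A_k$. For large $k$ the segment $[y_k,\tilde y_k]$ lies in $U\setminus D$, so it cannot leave $A_k$. Thus $\operatorname{dist}(y,A_k)\to0$.

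In particular, $\Omega$ contains a neighborhood of $x'$ in $S$. So $S\subseteq\lin A'$, with equality by dimension. The half-open segment $[x',x)$ lies in $U\cap\ri A'$, and $\ri A'$ misses $D$ because $D$ is a union of faces. Hence $\operatorname{dist}(y,A_k)\to0$ for all $y\in[x',x)$, and therefore also for $y=x$. Lemma \ref{lem:skel} now provides the points $p_k$.
\end{proof}

\section{Chains of Faces and the Defect}\label{sect:chains}

The rules \eqref{eq:rank} are those of Shannon entropy. We use the analog of mutual information,
\[
I(A,B):=\rk(A)-\rk(A|B)=\rk(B)-\rk(B|A)\ge0 .
\]
The next lemma says that a large jump in dimension on one side yields a large gain of information on the other.

\begin{lemma}\label{lem:info}
In Proposition \ref{prop:step}, put $\alpha=a'-a-1$ and $\beta=b'-b-1$. Then
\[
I(A,B')\ge I(A,B)+\alpha\qquad\text{and}\qquad I(A',B)\ge I(A,B)+\beta .
\]
\end{lemma}

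\begin{proof}
Using (iv), (i) and (iii) in this order, we get
\begin{align*}
\rk(A|B,B')+\rk(A'|A,B)&=\rk(A,A'|B,B')=\rk(A'|B,B')\\
&\le\rk(A'|B)=\rk(A|B)+\rk(A'|A,B)-\alpha .
\end{align*}
By \eqref{eq:rank}, the equality $\rk(B|A,B')=\rk(B|B')$ in (iii) is equivalent to $\rk(A|B,B')=\rk(A|B')$. So $\rk(A|B')\le\rk(A|B)-\alpha$, which is the first inequality. The second is symmetric.
\end{proof}

\begin{theorem}\label{thm:cone}
Let $(A_0,B_0)$ be a stable pair of rays. There is a chain of nontrivial exposed faces $A_0=H_0\subsetneq\dots\subsetneq H_\ell=B_0^\tri$ with a member $H$ such that $(H,H^\tri)$ is stable and
\[
\df H\le N-2-\ell\le2\df H .
\]
\end{theorem}

\begin{proof}
Start with $(A,B)=(A_0,B_0)$. As long as $A\ne B^\tri$, apply Proposition \ref{prop:step} and pass to $(A',B)$ if $\alpha\le\beta$, and to $(A,B')$ otherwise. In each step $\dim A+\dim B$ grows by $1+\min\{\alpha,\beta\}$. By Lemma \ref{lem:info}, $I(A,B)$ grows by at least $\max\{\alpha,\beta\}$. So the quantity
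\[
\dim A+\dim B-I(A,B),
\]
which is at most $2$ initially, grows by at most one per step.

After a finite number $\ell$ of steps we reach a stable pair $(H,H^\tri)$. By Lemma \ref{lem:exp}, the faces $A$ and $B^\tri$ met on the way form a chain of exposed faces of length $\ell$ through $H$. We have $N-\df H=\dim H+\dim H^\tri\ge2+\ell$. On the other hand, $I(H,H^\tri)=\rk(H)=\df H$ by Lemma \ref{lem:def}, so $N-2\df H\le2+\ell$.
\end{proof}

\section{Chains of Length One}\label{sect:short}

\subsection{The Sharp Bound}

We count the faces that meet a given one. A count of this kind, in terms of Hausdorff measures, appears in the proof of \cite[Theorem 4.2]{MS}.

\begin{proposition}\label{prop:short}
Let $(A,B)$ be a stable pair of rays with $G:=B^\tri\neq A$, and assume that no exposed face lies strictly between $A$ and $G$. Put $\alpha=\dim G-2$ and $\beta=\dim A^\tri-2$. Then
\[
\rk(A)=\df A=N-3-\beta,\qquad\rk(B)=\df G=N-3-\alpha,
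\]
and either $\beta=0$ or $2\alpha+\beta\le N-3$. In particular, $A$ or $G$ has defect at least $\frac23(N-3)$.
\end{proposition}

\begin{proof}
The faces in Proposition \ref{prop:step} are exposed, so $A'=G$ and $B'=A^\tri$. The displayed equalities follow from Lemma \ref{lem:def}, and (iii) gives $\rk(A|B)=\alpha$.

Let $\beta\ge1$ and let $(x,u)$ be a witness. Choose $u_1$ close to $u$ and typical in $A^\tri\cap E_1^+$ over $(x,u)$. By (ii), the ray $B_1=\R_+u_1$ satisfies $\rk(B_1|A,B)\ge\beta$, so $B_1\ne B$. Since $(x,u)$ is typical, $B_1$ is exposed and $G_1=B_1^\tri$ has the same dimension as $G$. Thus $G\cap G_1\subsetneq G$, which forces $G\cap G_1=A$. Therefore
\[
N-3-\alpha=\df G_1\ge\rk(B_1)\ge\rk(B_1|B)=\rk(A,B_1|B)\ge\alpha+\beta .
\]
In both cases $\min\{\alpha,\beta\}\le(N-3)/3$.
\end{proof}

\subsection{Second-order Analysis of Equality}

In the next two lemmas we assume that $N>3$, that no three nontrivial exposed faces of $\Omega$ are nested, and that all defects are at most $2m$, where $m=(N-3)/3$. These assumptions then hold for $\Omega^+$ as well.

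A stable pair of rays cannot satisfy $A=B^\tri$, because then $\df A=N-2>2m$. So Proposition \ref{prop:short} applies. It gives $\alpha,\beta\ge m$, hence $\alpha=\beta=m$, and
\begin{equation}\label{eq:equal}
\dim A^\tri=\dim B^\tri=m+2,\qquad\rk(A)=\rk(B)=2m .
\end{equation}
By Lemma \ref{lem:typ}(iii), every typical point $x$ of $E_1$ belongs to a witness of a stable pair of rays. It follows from \eqref{eq:point} that $\dim E_1=2m+1$, and that an extreme ray is spanned by a typical point of $E_1$ if and only if its rank is at least $2m$. We call such rays \emph{regular}.

Let $x$ be typical in $E_1$ and $A=\R_+x$. Near $x$, the set $E_1$ coincides with a definable cell $M$. Its tangent space $L$ at $x$ is orthogonal to $A^\tri$, so $L^\perp=\lin A^\tri$ by \eqref{eq:equal}. For $e\in L^\perp$, the second fundamental form is the quadratic form on $L$ given by
\[
Q_e(\xi)=\tfrac12\scp{\gamma''(0),e},
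\]
where $\gamma$ is any $C^2$ curve in $M$ with $\gamma(0)=x$ and $\gamma'(0)=\xi$. It is linear in $e$ and positive semidefinite for $e\in A^\tri$. Its kernel contains $x$, as $E_1$ is a cone. So it descends to the $2m$-dimensional space $L/\R x$.

The next lemma finds a Clifford structure in these forms, as Landsberg \cite{Landsberg} did for Severi varieties.

\begin{lemma}\label{lem:cliff}
(i) $A^\tri$ is a Lorentz cone and equals $\{e\in L^\perp\st Q_e\ge0\}$. For $v\in\rbd A^\tri\setminus\{0\}$, the form $Q_v$ has rank $m$.

(ii) The map $e\mapsto Q_e$ is injective. There is an identification $L/\R x=\KK^2$, with $\KK$ one of the four algebras, under which its image consists of the forms
\[
\mu_1|t_1|^2+\mu_2|t_2|^2+2\scp{t_1,ct_2},\qquad\mu_1,\mu_2\in\R,\ c\in\KK .
\]
\end{lemma}

\begin{proof}
(a) Let $w$ be typical in $\ri A^\tri$ over $x$. We show that $Q_w$ is definite on $L/\R x$. The normal bundle of $M$ is a $C^1$ manifold of dimension $N$. Consider its projection $(p,e)\mapsto e$. The points at which the derivative has rank at most $N-2$ form a definable set whose image has dimension at most $N-2$, as one sees by decomposing this set into cells on which the restricted projection has constant rank. But $\rk(w)=2m+(m+2)=N-1$. So the derivative at $(x,w)$ has a kernel of dimension at most one. This kernel is $\ker Q_w\times\{0\}$.

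(b) We show that every nontrivial exposed face $G\supsetneq A$ has dimension at least $m+2$. All points of $E_1$ near $x$ span exposed rays. By Lemma \ref{lem:skel} there is an open set $U\ni x$ such that every face meeting $U$ contains an exposed ray. We may assume that $E_1\cap U=M\cap U$ is closed in $U$. Take $z\in U\cap\ri G$ and $0\ne v_0\in G^\tri\cap E_1^+$. Near $(z,v_0)$ there is a typical point $(z_1,v_1)$ of $Y_{\dim G,1}$ with $z_1\in U\setminus E_1$ and $v_1\ne0$. By Lemma \ref{lem:exp}, $\Omega_{z_1}$ and $\R_+v_1$ are exposed. Since $\Omega_{z_1}$ strictly contains an exposed ray, it equals $\Omega\cap v_1^\perp$. Hence $2m\ge\df\Omega_{z_1}\ge N-\dim G-1$.

(c) We show that $Q_v$ has rank at most $m$ for all $v\in\rbd A^\tri$. By density we may assume that $v$ is typical in $\rbd A^\tri=E^+_{m+1}\cap x^\perp$ over $x$. Then $(x,v)$ is a witness, and $G=\Omega\cap v^\perp$ is nontrivial and strictly contains $A$. Proposition \ref{prop:step} must yield $A'=G$, so $\rbd G$ lies in $M$ near $x$. Its points are minimizers of $\scp{\cdot,v}$ on $M$. By the implicit function theorem, the critical points near $x$ lie in a manifold of dimension $\dim\ker Q_v$, the kernel being taken in $L$. Thus $\dim\ker Q_v\ge\dim G-1\ge m+1$.

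(d) Use $Q_w$ as Euclidean structure on $L/\R x$ and regard the $Q_e$ as symmetric operators. For $v\in\rbd A^\tri\setminus\{0\}$ there is $\lambda>0$ with $w-\lambda v\in\rbd A^\tri$. By (c), both $\lambda Q_v$ and $\mathrm{id}-\lambda Q_v$ have rank at most $m$. So $\lambda Q_v$ is an orthogonal projection of rank $m$.

Every $e\in L^\perp$ can be written as $\mu w+v$ with $v\in\rbd A^\tri$. Here $\mu$ is the least eigenvalue of $Q_e$, and $e\in A^\tri$ if and only if $\mu\ge0$. This proves the description of $A^\tri$ and the injectivity. It also shows that the traceless operators $P$ in the image satisfy $P^2=|P|^2\,\mathrm{id}$, where $|P|^2=\operatorname{tr}(P^2)/(2m)$. So $\mu\,\mathrm{id}+P\ge0$ if and only if $\mu\ge|P|$, and $A^\tri$ is a Lorentz cone.

Fix a traceless $P_0$ in the image with $|P_0|=1$. The traceless $P$ in the image that are orthogonal to $P_0$ form a space of dimension $m$. By polarization they anticommute with $P_0$, so they interchange its two eigenspaces. Restricting $(P,\xi)\mapsto P\xi$ to one eigenspace gives a bilinear map $\R^m\times\R^m\to\R^m$ with $|P\xi|=|P|\,|\xi|$. By Hurwitz's theorem \cite{Baez,FK}, such a map is, in suitable orthonormal bases, the multiplication of one of the four algebras. This gives (ii).
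\end{proof}

\begin{lemma}\label{lem:rigid}
$\Omega$ is linearly isomorphic to $\mathcal H(\KK)$.
\end{lemma}

\begin{proof}
Let $V$ be the set of points that are typical in $\rbd A^\tri=E_1^+\cap x^\perp$ over $x$. For $v\in V$ the pair $(A,\R_+v)$ is stable, so $\R_+v$ is a regular ray of $\Omega^+$ by \eqref{eq:equal}. By Lemma \ref{lem:cliff}, applied to $\Omega^+$, the face $G_v=\Omega\cap v^\perp$ is a Lorentz cone of dimension $m+2$.

(a) We find a face that meets all $G_v$ and misses $x$. Let $\pi:\R^N\to\R^N/L$ be the projection and $\Lambda\supseteq\pi(\Omega)$ the Lorentz cone dual to $A^\tri$. Fix $v\in V$ and let $y$ be typical in $\rbd G_v$ over $(x,v)$. Then $G_v=\Omega_{x+y}$, so
\[
\rk(y|x)=\rk(G_v|x)+\rk(y|x,G_v)\ge m+(m+1).
\]
Thus $y$ is typical in $E_1$ over $x$. Since $\pi(y)\in\rbd\Lambda$, the map $\pi$ sends a neighborhood of $y$ in $E_1$ into $\rbd\Lambda$.

The ray $\R_+y$ is exposed and differs from $A$. So there is a point $u_0$, typical in $\rbd(\R_+y)^\tri$ over $y$, with $\scp{x,u_0}>0$. As above, $G_0=\Omega\cap u_0^\perp$ is a Lorentz cone of dimension $m+2$. The quadratic form of $\Lambda$, pulled back to $\lin G_0$, vanishes on an open piece of $\rbd G_0$. It is therefore a multiple of the irreducible quadratic form of $G_0$.

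If this multiple were zero, some nonzero $v'\in A^\tri$ would vanish at a point of $\ri G_0$. This would give the excluded chain $\R_+y\subsetneq G_0\subsetneq\Omega\cap(v')^\perp$. Hence $\pi$ is an isomorphism on $\lin G_0$ and maps $G_0$ onto $\Lambda$. For each $v\in V$ we thus get a nonzero $y_v\in G_v\cap\rbd G_0$.

(b) We show that $\Omega$ contains a copy of $\mathcal H(\KK)$. We have $\R^N=\R x\oplus L_0\oplus\lin G_0$ with $L_0=L\cap u_0^\perp$. Define $\sigma:L_0\to\lin G_0$ by $\scp{\sigma(\xi),e}=Q_e(\xi)$ for all $e\in L^\perp$, and put $\nu(\xi)=x+\xi+\sigma(\xi)$. By Lemma \ref{lem:cliff}(ii), in suitable linear coordinates
\[
\nu(t_1,t_2)=(1,\ t_1,\ t_2,\ |t_1|^2,\ |t_2|^2,\ t_1\bar t_2).
\]
These are the entries of $\zeta\zeta^*$. So the closed convex cone $\Omega_0$ generated by $\nu(L_0)$ is isomorphic to $\mathcal H(\KK)$.

For $v\in V$ let $K_v$ be the $m$-dimensional space of vectors tangent to $\rbd G_v$ at both $x$ and $y_v$. It lies in $L_0$, since $\rbd G_v\subseteq E_1$ and $u_0$ supports $G_v$ at $y_v$. As $G_v$ is a Lorentz cone, for each $\xi\in K_v$ its boundary contains a parabola $\tau\mapsto x+\tau\xi+\tau^2\kappa y_v$ with $\kappa\ge0$. Computing $Q_e$ along this curve gives $\sigma(\xi)=\kappa y_v$. So $\nu(\xi)\in E_1$ and $Q_v(\xi)=0$. By dimension, $K_v$ is the kernel of $Q_v$ on $L_0$.

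The kernels of the forms $Q_v$, $v\in\rbd A^\tri\setminus\{0\}$, depend continuously on $v$. They cover $L_0$, because these forms include $|t_2|^2$ and all $|t_1-ct_2|^2$. Hence $O=\{\xi\st\nu(\xi)\in E_1\}$ is dense in $L_0$, and $\Omega_0\subseteq\Omega$.

(c) Let $\xi$ be typical in $L_0$ over $(x,u_0)$. The dense set $O$ is definable over $(x,u_0)$, so it is a neighborhood of $\xi$. The ray through $p=\nu(\xi)$ determines $\xi$ over $(x,u_0)$, so it is regular. Near $p$, the set $E_1$ is therefore a manifold of dimension $2m+1$. It contains the manifold $\{s\nu(\xi')\st s>0,\ \xi'\text{ near }\xi\}$ of the same dimension, so the two coincide near $p$. Every $e\in\Omega_0^+\cap p^\perp$ thus has a local minimum on $E_1$ at $p$, and Lemma \ref{lem:cliff}(i) gives $e\in\Omega^+$.

These points $p$ span a dense set of extreme rays of $\Omega_0$. By the transitive action of a compact group, $\Omega_0^+\cap p^\perp$ depends continuously on the extreme ray. So $\Omega^+$ contains the boundary of $\Omega_0^+$, hence all of $\Omega_0^+$. This means that $\Omega\subseteq\Omega_0$.
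\end{proof}

\begin{theorem}\label{thm:severi}
Let $\Omega\subseteq\R^N$, $N\ge3$, be a tame closed pointed convex cone with interior points in which no three nontrivial exposed faces are nested. Then
\[
\max_H\df H\ge\tfrac23(N-3),
\]
where $H$ runs over the exposed faces. Equality holds if and only if $\Omega$ is a cone over a polygon or is linearly isomorphic to one of the four cones $\mathcal H(\KK)$, of dimensions $6$, $9$, $15$ and $27$.
\end{theorem}

\begin{proof}
Take a stable pair of rays $(A,B)$. If $A=B^\tri$, then $\df A=N-2$. Otherwise Proposition \ref{prop:short} gives the inequality. For $N>3$, equality is covered by Lemma \ref{lem:rigid}. For $N=3$, equality and Lemma \ref{lem:def} imply that all exposed faces have rank zero. Then there are only finitely many, and $\Omega$ is polyhedral by Straszewicz's theorem. Conversely, polyhedral cones have defect zero, and all nontrivial faces of $\mathcal H(\KK)$ have defect $2m$.
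\end{proof}

\section{Application to Vector Optimization}\label{sect:vectopt}

Geometric duality ignores vertical faces and faces at infinity. We avoid both by a suitable choice of the initial pair in Theorem \ref{thm:cone}.

\begin{theorem}\label{thm:epi}
Let $f$ be a tame proper closed convex function on $\R^n$ whose epigraph has interior points and contains no line.

(i) There is a chain $F_0\subsetneq\dots\subsetneq F_\ell$ of $K$-minimal exposed faces of $\epi f$ with a member $F$ such that $\df F\le n-\ell\le2\df F$.

(ii) For this $F$ there are $(\bar x,f(\bar x))\in\ri F$ and $(\bar u,f^*(\bar u))\in\ri\Psi^*(F)$ such that $f$ is twice epi-differentiable at $\bar x$ relative to $\bar u$, and $\ind f(\bar x|\bar u)$ is the direct sum of a subspace of dimension $\dim F$ and an ellipsoid of dimension $\df F$.

(iii) If no three $K$-minimal exposed faces are nested, then one of them has defect at least $\frac23(n-1)$.
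\end{theorem}

\begin{proof}
Let $\Omega\subseteq\R^{n+2}$ be the closed cone generated by $\epi f\times\{1\}$. It is tame and pointed and has interior points. Moreover, $(-u,1,s)\in\Omega^+$ if and only if $s\ge f^*(u)$. Call an exposed face $H$ visible if $H$ contains a point $(x,r,1)$ and $H^\tri$ contains a point $(-u,1,s)$. Two points of $\Omega$ and $\Omega^+$ of this form are orthogonal exactly if $r=f(x)$, $s=f^*(u)$ and $u\in\partial f(x)$. So the visible faces correspond bijectively, preserving inclusion, to the $K$-minimal exposed faces, by
\[
F=\{(x,r)\st(x,r,1)\in H\},\qquad\Psi^*(F)=\{(u,s)\st(-u,1,s)\in H^\tri\}.
\]
Both dimensions drop by one, so $\df F=\df H$.

Let $u_0$ be the gradient of $f$ at a point of differentiability. Then $(u_0,f^*(u_0))$ is an exposed point of $\epi f^*$. The face of $\epi f$ exposed by $u_0$ contains no line, so it has an extreme point. These two points span orthogonal extreme rays of $\Omega^+$ and $\Omega$. If $(A_0,B_0)$ is a stable pair of rays close to them, then all exposed faces between $A_0$ and $B_0^\tri$ are visible. Theorem \ref{thm:cone} now gives (i). Assertion (iii) follows from Proposition \ref{prop:short}, unless $A_0=B_0^\tri$, in which case $\df A_0=n$.

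For (ii), obtain $(\bar x,\bar u)$ by normalizing a witness of $(H,H^\tri)$. Lemma \ref{lem:def} gives $\rk(\bar x,\bar u)\ge n$. The graph of $\partial f$ is homeomorphic to $\R^n$ via $(x,u)\mapsto x+u$, so $(\bar x,\bar u)$ is typical in it. Near this point the graph is therefore a $C^1$ manifold on which both coordinate projections have constant rank. Let $S$ be its tangent space. The fibers of the projections are $\partial f^*(\bar u)$ and $\partial f(\bar x)$. By the constant rank theorem, $S_0=\{\xi\st(\xi,0)\in S\}$ has dimension $\dim F$, and the first projection $S_1$ of $S$ has dimension $n-\dim\Psi^*(F)$.

By \cite[Theorem 13.40]{RW}, proto-differentiability of $\partial f$ is equivalent to twice epi-differentiability of $f$, and the proto-derivative is the subdifferential of $\frac12d^2f(\bar x|\bar u)$. Here its graph is $S$. Homogeneity gives $d^2f(\bar x|\bar u)(\xi)=\scp{\xi,\eta}$ for $(\xi,\eta)\in S$. So $d^2f(\bar x|\bar u)$ is a positive semidefinite quadratic form on $S_1$ with kernel $S_0$, and it is $+\infty$ outside $S_1$. Since $\dim S_1-\dim S_0=\df F$, this proves (ii).
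\end{proof}

Now let $\mathcal P=\cl(\Gamma[\mathcal X]+C)\subseteq\R^q$ be the extended image of a convex vector optimization problem with objective $\Gamma$, feasible set $\mathcal X$ and a closed convex ordering cone $C$ that is not a linear space. In \cite[Section 5]{Heyde}, $\mathcal P$ is written as $T[\epi f]$ with $T$ linear and invertible, and the dual image is $\mathcal D=-\epi f^*$. Under these maps, $\Psi^*$ becomes the bijection $\widehat\Psi^{-1}$ from the relatively $C$-minimal exposed faces of $\mathcal P$ to the $K$-maximal exposed faces of $\mathcal D$. With $n=q-1$, Theorem \ref{thm:epi} takes the following form.

\begin{theorem}\label{thm:vo}
Let $\mathcal P$ be tame, have interior points and contain no line. Then there is a chain $F_0\subsetneq\dots\subsetneq F_\ell$ of relatively $C$-minimal exposed faces of $\mathcal P$ with a member $F$ such that
\[
\ell\;\le\;\dim F+\dim\widehat\Psi^{-1}(F)\;\le\;\frac{q-1+\ell}{2}.
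\]
In particular, if all defects are at most $d$, then there is a chain of length at least $q-1-2d$. If no three such faces are nested, then one of them satisfies $\dim F+\dim\widehat\Psi^{-1}(F)\le(q+1)/3$.
\end{theorem}

\begin{example}
Let $\Gamma$ be the identity and $\mathcal X=C$ the cone of real positive semidefinite $r\times r$ matrices. Then $\mathcal P=C$ and $q=\binom{r+1}2$. A face whose relative interior consists of matrices of rank $j<r$ has dimension $\binom{j+1}2$, and its dual face has dimension $\binom{r-j+1}2-1$. Its defect is $j(r-j)\le r^2/4$. Every chain has length $\ell\le r-1$. So for all chains and all faces $F$,
\[
q-1-\ell\ge\binom r2\ge\Big(2-\frac2r\Big)\df F .
\]
Hence the factor $2$ in \eqref{eq:main} cannot be replaced by a smaller constant.
\end{example}

\begin{example}
Let $\mathcal X$ be the set of matrices of trace one in $\mathcal H(\KK)$, regarded as a convex body in $\R^q$ with $q=3m+2$. Let $\Gamma$ be the identity and $C$ a ray. The relatively $C$-minimal exposed faces of $\mathcal P$ are proper faces of $\mathcal X$, so no three of them are nested. Each is either a point with a dual face of dimension $m+1$, or a ball of dimension $m+1$ whose dual face is a point. The two dimensions always add up to $m+1=(q+1)/3$. Thus the last bound in Theorem \ref{thm:vo} is attained for $q=5,8,14,26$.
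\end{example}

\end{document}
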